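\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A necessary and sufficient condition for the CLT, with explicit variance, for products of random singular matrices with a simple top Lyapunov exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider products of i.i.d.\ real $d\times d$ matrices of arbitrary rank, assuming only that $\log^+$ of the norm is integrable and that the top Lyapunov exponent is simple. We prove that the central limit theorem (CLT) with normalization $\sqrt n$ holds if and only if one explicit random variable has a finite second moment. In that case we express the variance through the two stationary directions of the product, and we show that it vanishes exactly when the normalized matrices act on a canonical subquotient through a finite semigroup. This extends a theorem of Mariano and Panzo on $2\times2$ matrices related to Hill's equation to every dimension and rank, and supplies its converse.
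\end{abstract}

\noindent\textbf{Keywords:} products of random matrices; singular matrices; central limit theorem; Lyapunov exponent; pivotal times; Hill's equation.

\smallskip
\noindent\textbf{AMS MSC 2020:} Primary 37H15, 60B20, 60F05; Secondary 60G10, 60K05.

\section{Introduction}

\subsection{Singular matrices and the random Hill's equation}

Let $\{Y_j\}_{j\in\mathbb{Z}}$ be an i.i.d.\ sequence of real $d\times d$ matrices, which may be singular and whose rank may be random. Write
\[
S_{m,n}=Y_n\cdots Y_{m+1},\qquad S_n=S_{0,n}.
\]
We use the Euclidean norm for vectors and the operator norm for matrices. This paper is about the fluctuations of $\log\|S_n\|$.

Singular factors arise from Hill's equation when its coefficients are resampled in every period. In the highly unstable regime, Adams and Bloch \cite{AB} approximate the transfer matrices by scalar multiples of
\begin{equation}\label{eq:hill}
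Y_j=\begin{bmatrix}1&x_j\\ 1/x_j&1\end{bmatrix},
\end{equation}
where the $x_j$ are i.i.d.\ and nonzero. Our starting point is the following result for this model.

\begin{prop}\label{prop:MP}
\emph{Mariano--Panzo \cite[Theorem 2]{MP}}\\
Let $Y_j$ be given by \eqref{eq:hill} with $\E\big|\log|x_1|\big|<\infty$. Put $\phi_j=\log|1+x_{j+1}/x_j|$ and suppose that $\E[\phi_1^2]<\infty$. Then $(\log\|S_n\|-n\E\phi_1)/\sqrt n$ converges in law to a centered normal variable with variance
\[
\sigma^2=\Var\phi_1+2\Cov(\phi_1,\phi_2).
\]
This variance is zero exactly when $x_1$ is constant or takes two values whose ratio is $-3\pm2\sqrt2$.
\end{prop}

The proof uses the fact that the matrices have rank one, so that $\log\|S_n\|$ is a sum of $1$-dependent variables up to boundary terms. For higher rank this structure disappears. The theory for $\mathrm{GL}(d,\R)$ does not apply either, since $\log\|Y_ju\|$ is not bounded below on unit vectors $u$.

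\subsection{Lyapunov exponent for products of random matrices}

If $\E\log^+\|Y_1\|<\infty$, then $\frac1n$ times the logarithm of the $i$th singular value of $S_n$ converges almost surely to a constant $\lambda_i\in[-\infty,\infty)$ \cite{FK,Ruelle}. We write $\lambda=\lambda_1$, and put $\lambda_2=-\infty$ if $d=1$. Our standing assumption is
\begin{equation}\label{eq:H}
\E\log^+\|Y_1\|<\infty\quad\text{and}\quad\lambda>\lambda_2.\tag{H}
\end{equation}
In particular $\lambda$ is finite and $S_n\ne0$ almost surely. If some $S_n$ has rank one with positive probability, then $\lambda_2=-\infty$ and the second condition just says that $\lambda>-\infty$. This covers every $2\times2$ model that is singular with positive probability. For the gap $\lambda>\lambda_2$ under strong irreducibility and proximality, see \cite{GR,Pen1}.

We use the multiplicative ergodic theorem in the form given by Ruelle \cite[Theorem 1.6]{Ruelle}, which needs no invertibility. Almost surely $(S_n^{T}S_n)^{1/2n}$ converges to a matrix with eigenvalues $e^{\lambda_i}$. Moreover, the exponential growth rate of $\|S_nx\|$ is the largest $\lambda_i$ for which $x$ has a nonzero component in the corresponding eigenspace. Apply this to the sequence and to its transposed time reversal. Under \eqref{eq:H} we obtain random unit vectors $U_n$ and $V_n$ such that almost surely
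\begin{equation}\label{eq:UV}
\lim_{k\to\infty}\frac{S_{n-k,n}S_{n-k,n}^T}{\|S_{n-k,n}\|^2}=U_nU_n^T,
\qquad
\lim_{k\to\infty}\frac{S_{n,n+k}^TS_{n,n+k}}{\|S_{n,n+k}\|^2}=V_nV_n^T .
\end{equation}
We fix their signs by making the first nonzero coordinate positive, and call them the \emph{stationary directions}. The vector $U_n$ is measurable with respect to $\F_n=\sigma(Y_j:j\le n)$, and $V_n$ with respect to $\F^n=\sigma(Y_j:j>n)$. Hence $U_0$, $Y_1$ and $V_1$ are independent.

\subsection{CLT for products of random matrices}

For invertible matrices, the CLT was proved under strong irreducibility by Le Page \cite{LP} with an exponential moment. Benoist and Quint \cite{BQ} reduced this to a second moment of $\log\|Y_1^{\pm1}\|$. In the strongly irreducible and proximal case, P\'eneau \cite[Theorem 1.5]{Pen2} needs only a second moment of $\log\|Y_1\|$ and a first moment of $\log(\|Y_1\|\|Y_1^{-1}\|)$. He also obtains stable limits on $\mathrm{SL}(d,\R)$. Barrientos and Malicet \cite{BM} prove the CLT and finer limit theorems for invertible matrices with an exponential moment, assuming $\lambda>\lambda_2$ in place of irreducibility.

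For singular matrices there are CLTs under positivity assumptions on the entries \cite{FK,Hennion} and under an isotropy assumption \cite{CN}. Otherwise, the closest results that we know of are two-dimensional. Benson, Gould, Mariano, Newcombe and Vaidman \cite{BGMNV} extend the CLT and variance formula of Proposition \ref{prop:MP} to general non-invertible $2\times2$ matrices under moment assumptions. Duarte, Dur\~aes, Graxinha and Klein \cite[Theorem 1.2]{DDGK} consider finite families of $2\times2$ matrices, some of rank one and the others of positive determinant, with Bernoulli or Markov driving. They prove the CLT for Lebesgue almost every such family.

Section \ref{sec:main} states our results. Section \ref{sec:prelim} constructs the renewal structure on which they rest, and Section \ref{sec:proofs} contains their proofs. Section \ref{sec:examples} gives examples, including a pair of $2\times2$ matrices that satisfies \eqref{eq:H} and violates the CLT.

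\section{Main results}\label{sec:main}

Under \eqref{eq:H}, in every dimension and for every rank, we obtain:
\begin{enumerate}
\item a necessary and sufficient condition for the CLT with normalization $\sqrt n$, together with a formula for the variance (Theorem \ref{thm:main});
\item a description of all distributions for which that variance is zero (Theorem \ref{thm:zero}).
\end{enumerate}

Only part of $\R^d$ matters for these questions. Let $\mathcal U$ and $\mathcal V$ be the smallest subspaces that almost surely contain $U_0$ and $V_0$, respectively. The \emph{core} $\mathcal C$ is the orthogonal complement of $\mathcal U\cap\mathcal V^\perp$ in $\mathcal U$. With $\Pi$ the orthogonal projection onto $\mathcal C$, set
\[
\hat Y_j=\Pi Y_j|_{\mathcal C},\qquad \hat U_n=\frac{\Pi U_n}{\|\Pi U_n\|},\qquad \hat V_n=\frac{\Pi V_n}{\|\Pi V_n\|}.
\]
Lemma \ref{lem:core} shows that these are well defined. We call the model \emph{reduced} if $\mathcal U=\mathcal V=\R^d$, and in that case the hats can be dropped. The model is reduced whenever no proper nonzero subspace is almost surely invariant under $Y_1$.

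\begin{thm}\label{thm:main}
Assume \eqref{eq:H} and let $\hat\xi=\log\|\hat Y_1\hat U_0\|$. Then $\E\hat\xi=\lambda$ and the following dichotomy holds.
\begin{enumerate}[label=\emph{\roman*.}]
\item If $\E[\hat\xi^2]<\infty$, then
\[
\frac1{\sqrt n}\big(\log\|S_n\|-n\lambda\big)\stackrel{\mathcal L}{\to}N(0,\sigma^2),
\]
where
\begin{equation}\label{eq:variance}
\sigma^2=\Var\hat\xi+2\,\E\Big[(\hat\xi-\lambda)\log\big|\ip{\hat V_1}{\hat U_1}\big|\Big]
\end{equation}
and the last expectation converges absolutely.
\item If $\E[\hat\xi^2]=\infty$, then for every $r>0$,
\[
\lim_{n\to\infty}\ \sup_{\beta\in\R}\ \PP\Big(\big|\log\|S_n\|-\beta\big|\le r\sqrt n\Big)=0 .
\]
In particular, no centering produces a limit law at scale $\sqrt n$, even along a subsequence.
\end{enumerate}
\end{thm}

\begin{rem}
Since $\hat U_1=\pm\hat Y_1\hat U_0/\|\hat Y_1\hat U_0\|$, formula \eqref{eq:variance} is an integral over the three independent variables $\hat U_0,\hat Y_1,\hat V_1$. It is explicit in the same sense as Furstenberg's formula $\lambda=\E\hat\xi$. When $\log|\ip{\hat V_0}{\hat U_0}|$ is square integrable, it becomes
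\[
\sigma^2=\Var\log\big|\ip{\hat V_1}{\hat Y_1\hat U_0}\big|-\Var\log\big|\ip{\hat V_0}{\hat U_0}\big| .
\]
\end{rem}

\begin{rem}
For a reduced model, case i.\ holds as soon as $\E[(\log\|Y_1u\|)^2]$ is bounded over unit vectors $u$. This can be checked without knowing $U_0$.
\end{rem}

\begin{rem}
The gap in \eqref{eq:H} cannot be omitted. If $Y_j=\mathrm{diag}(e^{\epsilon_j},e^{-\epsilon_j})$ with fair random signs $\epsilon_j$, then $\log\|S_n\|/\sqrt n$ converges in law to $|N(0,1)|$.
\end{rem}

\begin{thm}\label{thm:zero}
Assume \eqref{eq:H} and $\E[\hat\xi^2]<\infty$. The following are equivalent.
\begin{enumerate}[label=\emph{\roman*.}]
\item $\sigma^2=0$.
\item $e^{-\lambda}\hat Y_1$ almost surely belongs to a fixed finite semigroup of linear maps of $\mathcal C$.
\item In some basis of $\mathcal C$ there is a spanning set $F$ of vectors with all coordinates equal to $\pm1$ such that $e^{-\lambda}\hat Y_1F\subseteq F$ almost surely.
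\end{enumerate}
In particular, $\sigma^2>0$ unless $\hat Y_1$ is finitely supported.
\end{thm}

\begin{rem}
For invertible matrices the semigroup is a finite group, and the gap then forces $\dim\mathcal C=1$. This agrees with \cite[Proposition 1.1]{BM}, where a corresponding subquotient appears. Singular matrices have many more degenerate models, such as the two-point laws in Proposition \ref{prop:MP}.
\end{rem}

Several ideas in the proofs come from earlier work. The martingale approximation is Gordin's \cite{Gordin}, and the corrector $\psi$ in Section \ref{sec:clt} is that of Benoist and Quint \cite{BQ}. Their corrector is bounded, whereas ours can be infinite at some points, and the main task is to show that it is square integrable. For this we use a version of Gou\"ezel's pivotal times \cite{Gouezel}, which P\'eneau \cite{Pen1} adapted to strongly irreducible products, including non-invertible ones. Those constructions start from matrices that align with any given context with high probability. Such matrices need not exist here, because $U_0$ and $V_0$ may take finitely many values. Our version needs only an alignment probability of $d^{-2}$. The extraction of i.i.d.\ blocks follows the regeneration argument of Sznitman and Zerner \cite{SZ}.

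\section{Preliminary results}\label{sec:prelim}

We assume \eqref{eq:H} throughout. The symbols $C$ and $c$ denote positive constants that depend only on the law of $Y_1$ and may change from line to line.

\subsection{Stationary directions and the core}

Define the stationary sequences
\[
\xi_n=\log\|Y_nU_{n-1}\|,\qquad \eta_n=\log\|Y_n^TV_n\|,\qquad G_n=-\log|\ip{V_n}{U_n}|\ge0,
\]
and put $X_n=\xi_1+\dots+\xi_n$ and $\kappa_n=\log^+\|Y_n\|$. Note that $\xi_n\le\kappa_n$ and $\eta_n\le\kappa_n$. By \eqref{eq:UV}, almost surely
\begin{equation}\label{eq:ratio}
\lim_{n\to\infty}\frac{\|S_{t,n}x\|}{\|S_{t,n}\|}=|\ip{V_t}{x}|\quad\text{for all }t\in\mathbb Z\text{ and }x\in\R^d .
\end{equation}

\begin{lem}\label{lem:directions}
The variables $\xi_n$ and $\eta_n$ are integrable with mean $\lambda$. Almost surely $G_n<\infty$, and
\begin{gather}
Y_nU_{n-1}=\pm e^{\xi_n}U_n,\qquad Y_n^TV_n=\pm e^{\eta_n}V_{n-1},\label{eq:equiv}\\
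\xi_n-G_n=\eta_n-G_{n-1},\label{eq:cohom}\\
\lim_{n\to\infty}\big(\log\|S_n\|-X_n\big)=G_0.\label{eq:SX}
\end{gather}
\end{lem}

\begin{proof}
By \eqref{eq:UV}, $\xi_1$ is the limit of $\log\|S_{-k,1}\|-\log\|S_{-k,0}\|$, and these differences are at most $\kappa_1$. The numbers $e_k=\E\log\|S_k\|$ are finite and $e_k/k\to\lambda$. The reverse Fatou lemma gives
\[
\E\xi_1\ge\limsup_{k\to\infty}(e_{k+1}-e_k)\ge\lambda .
\]
Thus $\xi_1$ is integrable, and \eqref{eq:UV} yields $Y_1U_0U_0^TY_1^T=e^{2\xi_1}U_1U_1^T$. This is the first identity in \eqref{eq:equiv}.

Consequently $\log\|S_nU_0\|=X_n$, and the ergodic theorem shows that $\E\xi_1\le\lambda$. So $S_nU_0$ grows at rate $\lambda$. Vectors orthogonal to $V_0$ grow at rate at most $\lambda_2$, hence $G_0<\infty$. Now \eqref{eq:SX} follows from \eqref{eq:ratio}. The claims about $\eta_n$ follow by transposing and reversing time. Finally, both sides of \eqref{eq:cohom} equal $\log|\ip{V_n}{Y_nU_{n-1}}|$.
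\end{proof}

\begin{lem}\label{lem:core}
The sequence $\{\hat Y_j\}$ satisfies \eqref{eq:H} with the same $\lambda$. It is reduced, with stationary directions $\pm\hat U_n$ and $\pm\hat V_n$. Its products $\hat S_n$ are such that $\log\|S_n\|-\log\|\hat S_n\|$ is tight.
\end{lem}

\begin{proof}
The vectors $u$ for which $Y_1u\in\mathcal U$ almost surely form a subspace. By \eqref{eq:equiv} and independence, it contains $U_0$ almost surely. Hence $Y_1\mathcal U\subseteq\mathcal U$ almost surely, and likewise $Y_1^T\mathcal V\subseteq\mathcal V$. (This shows that a model without invariant subspaces is reduced.) It follows that $\mathcal U\cap\mathcal V^\perp$ is invariant as well. Therefore
\[
\hat S_n\Pi x=\Pi S_nx\quad\text{and}\quad\ip yx=\ip{\Pi y}{\Pi x}\qquad\text{for }x\in\mathcal U,\ y\in\mathcal V .
\]
Since $G_0<\infty$, the vectors $\Pi U_0$ and $\Pi V_0$ are nonzero. Also
\[
\log\|S_n\|\ge\log\|\hat S_n\|\ge\log|\ip{V_n}{S_nU_0}|=X_n-G_n ,
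\]
so \eqref{eq:SX} gives the tightness. In particular the top exponents agree. The singular values of $\hat S_n=\Pi S_n|_{\mathcal C}$ are at most those of $S_n$, so \eqref{eq:H} holds for $\{\hat Y_j\}$.

If $x\in\mathcal C$ is orthogonal to $\Pi V_0$, then it is orthogonal to $V_0$, and $\|\hat S_nx\|\le\|S_nx\|$ grows at rate at most $\lambda_2$. By \eqref{eq:ratio} applied to $\{\hat Y_j\}$, this identifies $\pm\hat V_0$ as a stationary direction. The argument for $\hat U_0$ is the same, using transposes. Finally $\Pi\mathcal U=\mathcal C$, and $\Pi\mathcal V=\mathcal C$ because no nonzero vector of $\mathcal C$ is orthogonal to $\mathcal V$. So the new model is reduced.
\end{proof}

By Lemma \ref{lem:core} it suffices to prove both theorems for reduced models. \emph{For the rest of this section and in Section \ref{sec:proofs} we assume that the model is reduced}, so that $\hat\xi=\xi_1$.

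\begin{lem}\label{lem:fubini}
If $\log^+\|S_nU_0\|\in L^2$ for some $n\ge1$, then $\kappa_1\in L^2$.
\end{lem}

\begin{proof}
The vectors $w$ with $\log^+\|Y_nw\|\in L^2$ form a subspace. By Fubini's theorem it almost surely contains $S_{n-1}U_0$, which is independent of $Y_n$ and is a nonzero multiple of $U_{n-1}$. Hence this subspace is $\R^d$.
\end{proof}

\subsection{Letters and links}

Recall that $U_0$ and $V_0$ are independent and almost surely not orthogonal, and that neither is confined to a proper subspace. We can therefore choose a basis $u_1,\dots,u_d$ in the support of $U_0$ such that
\begin{equation}\label{eq:generic}
\PP\big(\ip{V_0}{u_a}=0\big)=0\quad\text{for all }a.
\end{equation}
We can then choose a basis $v_1,\dots,v_d$ in the support of $V_0$ with $\ip{v_b}{u_a}\neq0$ for all $a,b$. Fix $\delta\in(0,1]$ such that, for all matrices $J$,
\begin{equation}\label{eq:delta}
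\min_{a,b}|\ip{v_b}{u_a}|\ge\delta,\qquad\max_{a,b}|\ip{v_b}{Ju_a}|\ge\delta\|J\| .
\end{equation}
Taking $J$ of rank one shows that, for all vectors $w$,
\begin{equation}\label{eq:delta2}
\max_b|\ip{v_b}{w}|\ge\delta\|w\|,\qquad\max_a|\ip{w}{u_a}|\ge\delta\|w\| .
\end{equation}
Let $\B_a$ be the closed ball of radius $\delta/2$ about $u_a$, and let $\R\B_a$ be the set of real multiples of its elements. A nonzero matrix $s$ has \emph{type} $(a,b)$ if
\[
s=\pm\|s\|\,\big(u_av_b^T+\mathcal E\big)\quad\text{with }\|\mathcal E\|\le\delta^2/20 .
\]
If $s$ has type $(a',b)$, $J\neq0$ and $|\ip{v_b}{Ju_a}|\ge\delta\|J\|$, we call $sJ$ a \emph{link} from $a$ to $a'$. By \eqref{eq:delta}, $s$ itself is a link from every $a$ to $a'$.

\begin{lem}\label{lem:link}
If $sJ$ is a link from $a$ to $a'$, then $sJz=\pm e^{\ell(z)}f(z)$ for $z\in\B_a$, where
\[
\ell(z)=\log\|s\|+\log|\ip{v_b}{Jz}|,\qquad f(z)=u_{a'}+\frac{\mathcal EJz}{\ip{v_b}{Jz}} .
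\]
On $\B_a$ we have $|\ip{v_b}{Jz}|\ge\delta\|J\|/2$, the function $\ell$ is $\frac2\delta$-Lipschitz, and $f$ is a $\frac12$-Lipschitz map into $\B_{a'}$. Moreover, if $s$ has type $(a',b)$ and $|\ip{v_b}{w}|\ge\delta\|w\|$, then $sw\in\R\B_{a'}$.
\end{lem}

\begin{proof}
We may take $\|J\|=1$. On $\B_a$ we have $\|z\|\le2$ and $|\ip{v_b}{Jz}|\ge\delta/2$. This gives the claim about $\ell$ and the bound $\|f(z)-u_{a'}\|\le\delta/5$. The derivative of $f$ has norm at most $\frac{\delta^2}{20}\big(\frac2\delta+\frac8{\delta^2}\big)\le\frac12$. For the last claim, note that $\|\mathcal Ew\|\le\frac{\delta}{20}|\ip{v_b}w|$.
\end{proof}

By \eqref{eq:UV} and stationarity, the distance from $S_m/\|S_m\|$ to the pair $\pm U_mV_0^T$ tends to zero in probability. The shift is mixing, so $U_m$ and $V_0$ are asymptotically independent. Hence there are $m\geq 1$ and $R\geq 1$ such that, for every $(a,b)$, the event
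\[
\Big\{S_m\text{ has type }(a,b),\quad \|S_m\|\ge1/R,\quad \max_{1\le j\le m}\|Y_j\|\le R\Big\}
\]
has positive probability. Let $\rho_{ab}$ be the law of $(Y_1,\dots,Y_m)$ given this event. A \emph{letter} consists of independent uniform labels $a,b\in\{1,\dots,d\}$ and a string of $m$ matrices drawn from $\rho_{ab}$. The string has law $\rho=d^{-2}\sum_{a,b}\rho_{ab}$. This is at most a constant times $\mu^{\otimes m}$, where $\mu$ is the law of $Y_1$.

Set $K=2d^2$. For a small $p>0$ there is a probability measure $\rho'$ such that
\begin{equation}\label{eq:split}
\mu^{\otimes Km}=p\,\rho^{\otimes K}+(1-p)\rho',\qquad(1-p)\rho'\ge\tfrac12\mu^{\otimes Km}.
\end{equation}
On an enlarged probability space, we may thus generate $Y_1,Y_2,\dots$ in independent stretches of length $Km$. With probability $p$ a stretch consists of $K$ independent letters, and otherwise it is drawn from $\rho'$.

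Number the letters $1,2,\dots$ in order of appearance. Letter $i$ has labels $(a_i,b_i)$, its last matrix is $Y_{t_i}$, and its product is $s_i=S_{t_i-m,t_i}$. For $k\geq0$, the $k$th \emph{filler} is the possibly empty string between letters $kK$ and $kK+1$ (for $k=0$, the string before letter $1$). Let $W_k$ be its product. All other consecutive letters are adjacent. The fillers are i.i.d., each made of a geometric number of stretches with law $\rho'$, and they are independent of the i.i.d.\ letters.

\subsection{A stack of pivots}\label{sec:stack}

Fix $x\in\R^d$. We maintain a stack of letters whose indices increase toward the top. Initially it holds \emph{virtual} letters $\dots,-1,0$. These have no matrices, have $t_i=0$, and carry independent uniform labels $a_i$.

To \emph{test} a letter $j$, remove the top letter $i$ from the stack and let $J_{ij}=S_{t_i,t_j-m}$ be the product of the matrices strictly between the two letters. The \emph{target} is the lexicographically first pair $(a,b)$ that maximizes
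\[
|\ip{v_b}{J_{ij}u_a}|\ \text{ if }i\ge1,\qquad\quad|\ip{v_b}{J_{ij}x}|\ \text{ if }i\le0 .
\]
The test \emph{succeeds} if $(a_i,b_j)$ equals the target.

In \emph{round} $k=0,1,2,\dots$, test the letters $kK+1,\dots,kK+K-1$ in order, stopping at the first success. If letter $j$ succeeds, push the letters $j,\dots,kK+K$ onto the stack. Those among $kK+1,\dots,kK+K$ that are not pushed are \emph{discarded}, a letter that fails being discarded at once. Put $N_k=j-kK$ if letter $j$ succeeds, and $N_k=K$ if there is no success. In both cases the round changes the height of the stack by $K+1-2N_k$. Let $h_k$ be the total change in rounds $0,\dots,k-1$.

At any stage, the \emph{exposed data} consist of all the fillers, all removed or discarded letters with their labels, and the label $b_j$ of each tested letter.

\begin{lem}\label{lem:stack}
\begin{enumerate}[label=\emph{\roman*.}]
\item Given the exposed data, the letters in the stack and the letters not yet reached are independent, and their labels $a_i$ are uniform.
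\item The $N_k$ are i.i.d.\ and independent of the fillers. The random walk $h_k$ has bounded increments with mean at least $1$.
\item Almost surely, every pushed letter $j$ satisfies $S_{t_j}x\in\R\B_{a_j}$.
\end{enumerate}
\end{lem}

\begin{proof}
We show by induction that, given the exposed data, the letters in i.\ are independent and have their original laws, conditioned on $b_j$ when that label is exposed. When $j$ is tested against the top letter $i$, every letter between them has been removed or discarded. So $J_{ij}$ and the target are determined by the exposed data. The test exposes letter $i$ and the label $b_j$, which determine its outcome, and after a failure it exposes the rest of letter $j$. Nothing is learned about any other letter, and discarding an untested letter exposes only that letter. This proves the induction step, and i.\ follows because the two labels of a letter are independent.

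In particular, each test succeeds with conditional probability exactly $d^{-2}$. So the $N_k$ are i.i.d.\ geometric variables truncated at $K$, they are independent of the fillers, and $\E N_k\le d^2$. Since $K=2d^2$, ii.\ follows.

Define the \emph{parent} of a pushed letter $j$ to be the letter removed in its test, or $j-1$ if $j$ was pushed without a test. If the parent $i$ is not virtual, then it was itself pushed, and by \eqref{eq:delta} the matrix $S_{t_i,t_j}=s_jJ_{ij}$ is a link from $a_i$ to $a_j$. If the parent is virtual, then \eqref{eq:delta2} and the last claim of Lemma \ref{lem:link} give $S_{t_j}x\in\R\B_{a_j}$. Now iii.\ follows from Lemma \ref{lem:link} by induction along parents.
\end{proof}

The next estimate holds uniformly in both vectors, even when they can be annihilated by the product.

\begin{lem}\label{lem:cut}
For all $x,y\in\R^d$ and $n\ge0$, with probability at least $1-Ce^{-cn}$ there is $k\in\{0,\dots,n\}$ such that
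\[
|\ip{y}{S_nx}|\ge\tfrac\delta4\,\|S_{k,n}^Ty\|\,\|S_kx\| .
\]
Consequently, with $L=\log(4/\delta)$ and $\tau=\inf\{k\ge0:G_k\le L\}$,
\begin{equation}\label{eq:tau}
\PP(\tau>n\mid\F_0)\le Ce^{-cn}\quad\text{almost surely}.
\end{equation}
\end{lem}

\begin{proof}
Let $r=\lfloor pn/(2Km)\rfloor$ and run $r$ rounds. By Hoeffding's inequality, with probability at least $1-Ce^{-cn}$ we have both $t_{rK}\le n$ and $h_r\ge r/2$. This event is determined by the exposed data, and on it the stack holds at least $r/2$ non-virtual letters.

Expose all letters with index above $rK$. Then remove and expose the letters of the stack one at a time from the top. When letter $i$ is on top, the vector $y_i=S_{t_i,n}^Ty$ is determined by the exposed data, while $a_i$ is uniform. By \eqref{eq:delta2}, the inequality $|\ip{y_i}{u_{a_i}}|\ge\delta\|y_i\|$ then has conditional probability at least $1/d$. So it holds for some non-virtual letter $i$ of the stack, except with probability at most $(1-1/d)^{r/2}$. For this $i$ and all $z\in\B_{a_i}$,
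\[
|\ip{y_i}{z}|\ge\tfrac\delta2\|y_i\|\ge\tfrac\delta4\|y_i\|\,\|z\| .
\]
By Lemma \ref{lem:stack}.iii we may take $k=t_i$.

To obtain \eqref{eq:tau}, condition on $\F_0$ and $V_n$, which are jointly independent of $Y_1,\dots,Y_n$, and take $x=U_0$ and $y=V_n$. By \eqref{eq:equiv}, $S_kx$ and $S_{k,n}^Ty$ are nonzero multiples of $U_k$ and $V_k$. The inequality therefore says that $G_k\le L$.
\end{proof}

\subsection{Renewal blocks}

Run the procedure with $x=u_1$. Call $k\ge1$ a \emph{renewal} if round $k-1$ contains a success and the letter $kK-1$, which is then pushed, is never removed. The set of renewals is determined by $\{N_l\}$.

Fix $k_0\ge1$ and let $\Q$ be $\PP$ conditioned on $k_0$ being a renewal. Let $k_0<k_1<\cdots$ be the successive renewals from $k_0$ on, and put
\[
T_l=t_{k_lK-1},\qquad B_l=S_{T_{l-1},T_l}.
\]
For $k\geq1$, let $\omega_k$ consist of letter $kK$, the $k$th filler, and letters $kK+1,\dots,kK+K-1$. The $\omega_k$ are i.i.d.\ under $\PP$. The $l$th \emph{block} is $\Omega_l=(\omega_k:k_{l-1}\le k<k_l)$, and $B_l$ is the product of its matrices.

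\begin{lem}\label{lem:blocks}
Each $k_0\geq1$ is a renewal with positive probability, and almost surely there are infinitely many renewals. Under $\Q$ the following hold.
\begin{enumerate}[label=\emph{\roman*.}]
\item The blocks are i.i.d.\ with a law that does not depend on $k_0$. The variable $k_1-k_0$ has an exponential moment and is independent of the fillers.
\item For $z\in\bigcup_a\B_a$ we have $B_lz=\pm e^{\ell_l(z)}f_l(z)$, where $\ell_l$ and $f_l$ are determined by $\Omega_l$. The map $f_l$ takes all its values in a single ball $\B_{a'}$. On each $\B_a$, the map $f_l$ is $\frac12$-Lipschitz and $\ell_l$ is $\frac4\delta$-Lipschitz. Finally,
\begin{equation}\label{eq:ell}
\big|\ell_l(z)-\log\|B_l\|\big|\le C .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal D_k$ be the event that round $k-1$ contains a success. It is independent of $(\omega_l)_{l\ge k}$, because letter $kK$ is not tested. Consider the procedure restarted at round $k$ with a stack holding only the letter $kK$. Let $\mathcal A_k$ be the event that it never tries to remove a letter from an empty stack. This event depends only on $(\omega_l)_{l\ge k}$. On $\mathcal D_k$ the two procedures agree until such an attempt is made, so $k$ is a renewal exactly on $\mathcal D_k\cap\mathcal A_k$.

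The probability $\alpha=\PP(\mathcal A_k)=\PP(\mathcal A_k\mid\mathcal D_k)$ is positive. Indeed, a long run of rounds with $N_l=1$ raises the stack as high as we like without removing letter $kK-1$, and a random walk with positive drift is bounded below.

Starting at any round, wait for a round $k-1$ that contains a success. With probability $\alpha$, $k$ is a renewal. Otherwise letter $kK-1$ is removed in some round $l\ge k$. This forces $h_l<h_k+K$, so $l-k$ has an exponential tail by Hoeffding's inequality. In that case start waiting again from round $l+1$. These trials are i.i.d.\ and their number is geometric, so the waiting time for a renewal has an exponential moment. The same holds under $\Q$, which is bounded by a multiple of $\PP$. Independence from the fillers follows from Lemma \ref{lem:stack}.ii.

If $k>k_0$ is a renewal, then no letter below $kK$ is removed after round $k-1$. So whether an index in $[k_0,k)$ is a renewal has been decided by then. It follows that
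\[
\mathcal D_{k_0}\cap\mathcal A_{k_0}\cap\{k_1=k\}=\mathcal D_{k_0}\cap\mathcal H_k\cap\mathcal A_k
\]
for an event $\mathcal H_k$ that depends only on $\omega_{k_0},\dots,\omega_{k-1}$. Hence under $\Q$ the sequence $(\omega_{k_1+i})_{i\ge0}$ is independent of $\Omega_1$. It also has the same law as $(\omega_{k_0+i})_{i\ge0}$, namely that of $(\omega_{1+i})_{i\geq 0}$ given $\mathcal A_1$. Iterating proves i.

Every pushed letter above $k_{l-1}K$ has its parent at or above $k_{l-1}K$. Following parents down from the letter $k_lK-1$, we therefore reach $k_{l-1}K$. This writes $B_l$ as a composition of links determined by $\Omega_l$. The first one is $s_{k_{l-1}K}$, which is a link from every $a$. Composing the maps of Lemma \ref{lem:link} and summing a geometric series gives the Lipschitz bounds.

The contribution of the first link to $\ell_l$ varies by at most $\log(4/\delta)$ over $\bigcup_a\B_a$. The remaining contribution is a $\frac4\delta$-Lipschitz function on one ball of diameter $\delta$, so it varies by at most $4$. Since $\frac12\le\|f_l\|\le2$ and $\delta\|B_l\|\le\max_a\|B_lu_a\|\le\|B_l\|$, we obtain \eqref{eq:ell}.
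\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}, part i}\label{sec:clt}

\begin{proof}
Lemma \ref{lem:directions} gives $\E\xi_1=\lambda$. Suppose that $\xi_1\in L^2$. By Lemma \ref{lem:fubini}, $Z_j=\kappa_j+|\xi_j|$ is in $L^2$. Define $\psi_n=\E[G_n\mid\F_n]$. Summing \eqref{eq:cohom} up to the time $\tau$ of Lemma \ref{lem:cut}, we find that
\[
0\le G_0=G_\tau+\sum_{j=1}^\tau(\eta_j-\xi_j)\le L+\sum_{j\ge1}Z_j\mathbf 1_{\{\tau\ge j\}} .
\]
The conditional Cauchy--Schwarz inequality and \eqref{eq:tau} give
\[
\psi_0\le L+C\sum_{j\ge1}e^{-cj}\,\E\big[Z_j^2\mid\F_0\big]^{1/2}.
\]
Each $\E[Z_j^2\mid\F_0]^{1/2}$ has the same $L^2$ norm as $Z_1$. Hence $\psi_0\in L^2$, and in particular $G_0\in L^1$.

Now let
\begin{equation}\label{eq:D}
D_n=\xi_n-\lambda-\psi_n+\psi_{n-1}.
\end{equation}
This sequence is stationary, ergodic, square integrable and adapted to $\{\F_n\}$. Since $\eta_n$ is independent of $\F_{n-1}$, identity \eqref{eq:cohom} shows that
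\[
\E[\xi_n-\psi_n\mid\F_{n-1}]=\E[\xi_n-G_n\mid\F_{n-1}]=\E[\eta_n-G_{n-1}\mid\F_{n-1}]=\lambda-\psi_{n-1}.
\]
So the $D_n$ are martingale differences. By the CLT for stationary ergodic square integrable martingale differences \cite{Billingsley}, $n^{-1/2}\sum_{j=1}^nD_j$ converges in law to $N(0,\sigma^2)$ with $\sigma^2=\E[D_1^2]$. The difference
\[
\log\|S_n\|-n\lambda-\sum_{j=1}^nD_j=\big(\log\|S_n\|-X_n\big)+\psi_n-\psi_0
\]
is tight by \eqref{eq:SX}. This proves the CLT.

To compute $\sigma^2$, square the identity $\xi_1-\lambda-\psi_1=D_1-\psi_0$ and take expectations. We have $\E[D_1\psi_0]=0$ and $\E[\psi_1^2]=\E[\psi_0^2]$, so
\[
\sigma^2=\Var\xi_1-2\,\E\big[(\xi_1-\lambda)\psi_1\big].
\]
Because $\xi_1$ is $\F_1$-measurable and $G_1\geq0$, we have $\E[|\xi_1-\lambda|G_1]=\E[|\xi_1-\lambda|\psi_1]<\infty$. We may therefore replace $\psi_1$ by $G_1$, which gives \eqref{eq:variance}.
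\end{proof}

\subsection{Proof of Theorem \ref{thm:main}, part ii}

\begin{proof}
We first compare $X_n$ with the i.i.d.\ sum of the $\log\|B_l\|$. Work under $\Q$. Put $z_0=u_1$ and $z_l=f_l(z_{l-1})$, and let
\[
\Delta_M=\sum_{l=1}^M\big(\ell_l(z_{l-1})-\log\|B_l\|\big).
\]
By \eqref{eq:ratio} and \eqref{eq:generic}, almost surely $X_n-\log\|S_{t,n}u_1\|$ has a finite limit for every $t\geq0$, and hence for $t=T_0$. Also $\log\|S_{T_0,T_M}u_1\|=\sum_{l\le M}\ell_l(z_{l-1})+\log\|z_M\|$. Thus there is an almost surely finite variable $\Theta$ such that, for all $M\geq0$,
\begin{equation}\label{eq:compare}
\Big|X_{T_M}-\sum_{l=1}^M\log\|B_l\|-\Delta_M\Big|\le\Theta .
\end{equation}

Suppose that one block $\Omega_l$ is changed. By \eqref{eq:ell}, terms $l$ and $l+1$ of $\Delta_M$ change by at most $C$. The old and new values of $z_{l+1}$ lie in the same ball, so the Lipschitz bounds show that all later terms together change by at most $8$. The Efron--Stein inequality \cite{Steele} now gives
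\begin{equation}\label{eq:ES}
\Var_\Q\Delta_M\le CM .
\end{equation}

Part ii.\ follows by combining the two cases below. The first shows that the second is the only possibility when $\E[\xi_1^2]=\infty$.

\medskip
\noindent\textbf{Case 1: $\log\|B_1\|\in L^2(\Q)$.}
We show that $\xi_1\in L^2$. The event $\{k_1=k_0+1\}$ has positive $\Q$-probability and is determined by $\{N_l\}$, so it is independent of the fillers. On this event $B_1$ is a composition of $K$ links. One of them has $J=W_{k_0}$, and the others have $J$ equal to the identity. Since $\|s_i\|\ge1/R$, Lemma \ref{lem:link} gives
\[
\log\|B_1\|\ge\log\|W_{k_0}\|-C
\]
on this event. Hence $\log^+\|W_{k_0}\|\in L^2$. A filler consists of exactly one stretch with probability $p(1-p)$, so by \eqref{eq:split} the law of $W_{k_0}$ dominates $p/2$ times the law of $S_{Km}$. Thus $\log^+\|S_{Km}\|\in L^2$, and Lemma \ref{lem:fubini} gives $\kappa_1\in L^2$.

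Let $\Gamma_l$ be the sum of $\kappa_j$ over $T_{l-1}<j\le T_l$. These variables are i.i.d.\ under $\Q$. Each letter contributes at most $m\log R$. The contribution of a filler is square integrable, since $\rho'\le\mu^{\otimes Km}/(1-p)$. By Lemma \ref{lem:blocks}.i, it follows that $\Gamma_1\in L^2(\Q)$. Using $\xi_j\le\kappa_j$, \eqref{eq:compare} and \eqref{eq:ell}, we get
\[
\sum_{j=T_{l-1}+1}^{T_l}|\xi_j|\le2\Gamma_l+|X_{T_l}-X_{T_{l-1}}|\le2\Gamma_l+\big|\log\|B_l\|\big|+C+2\Theta .
\]
Square this, sum over $l\le M$, and apply the strong law of large numbers. Since $T_M\ge M$, we conclude that $T_M^{-1}\sum_{j\le T_M}\xi_j^2$ is $\Q$-almost surely bounded. By the ergodic theorem it converges to $\E[\xi_1^2]\in[0,\infty]$, both $\PP$- and $\Q$-almost surely. So $\E[\xi_1^2]<\infty$.

\medskip
\noindent\textbf{Case 2: $\log\|B_1\|\notin L^2(\Q)$.}
We prove the conclusion of part ii. By Lemma \ref{lem:blocks}.i, the lengths $T_l-T_{l-1}$ are i.i.d.\ with finite variance. Let $\bar T$ be their mean and put $M=\lfloor n/\bar T\rfloor$. Then $(T_M-n)/\sqrt n$ is tight under $\Q$. For each $r>0$,
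\[
\E\sum_{|j-n|\le r\sqrt n}|\xi_j|\le(2r\sqrt n+1)\,\E|\xi_1| ,
\]
and $\Q$ is bounded by a multiple of $\PP$. So $(X_{T_M}-X_n)/\sqrt n$ is tight under $\Q$. Together with \eqref{eq:SX}, \eqref{eq:compare} and \eqref{eq:ES}, this shows that
\begin{equation}\label{eq:tight}
\frac1{\sqrt n}\Big(\log\|S_n\|-\sum_{l=1}^M\log\|B_l\|-\E_\Q\Delta_M\Big)\quad\text{is tight under }\Q .
\end{equation}

Let $\varphi$ be the characteristic function of $\log\|B_1\|$ under $\Q$. Esseen's concentration inequality \cite{Esseen} states that, for an absolute constant $C_0$ and all $w>0$,
\[
\sup_{\beta\in\R}\Q\Big(\Big|\sum_{l=1}^M\log\|B_l\|-\beta\Big|\le w\Big)\le C_0\,w\int_{|t|\le1/w}|\varphi(t)|^M\,dt .
\]
The variable $\log\|B_1\|-\log\|B_2\|$ has infinite second moment, so $(1-|\varphi(t)|^2)/t^2\to\infty$ as $t\to0$ by Fatou's lemma. Hence for every $A>0$ we have $|\varphi(t)|\le e^{-At^2}$ near $0$. With $w=r\sqrt n$, the right-hand side therefore has upper limit at most $C_0r\sqrt{\pi\bar T/A}$. As $A$ is arbitrary, it tends to zero for every $r$. By \eqref{eq:tight},
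\[
\sup_{\beta\in\R}\Q\Big(\big|\log\|S_n\|-\beta\big|\le r\sqrt n\Big)\to0\quad\text{for every }r>0 .
\]
The law of $B_1$ does not depend on $k_0$, so this holds for every $k_0$. For any $\epsilon>0$, finitely many of the events $\{k_0\text{ is a renewal}\}$ cover a set of probability at least $1-\epsilon$. The same limit therefore holds under $\PP$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zero}}

\begin{proof}
The linear maps that send a finite spanning set into itself form a finite semigroup, so iii.\ implies ii. If ii.\ holds, then $e^{-n\lambda}S_n$ almost surely lies in a fixed finite set of nonzero matrices. Thus $\log\|S_n\|-n\lambda$ is bounded, and i.\ follows.

Suppose that $\sigma^2=0$. Then $D_n=0$ almost surely, so \eqref{eq:D} gives $\psi_n-\psi_{n-1}=\xi_n-\lambda$. By \eqref{eq:equiv}, the vectors $\tilde U_n=e^{\psi_n}U_n$ satisfy
\begin{equation}\label{eq:tilde}
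e^{-\lambda}Y_1\tilde U_0=\pm\tilde U_1 .
\end{equation}
Put $H_n=G_n-\psi_n\in L^1$. By \eqref{eq:cohom}, $H_n-H_{n-1}=\lambda-\eta_n$, so $H_n-H_0$ is $\F^0$-measurable for $n\ge1$. Using this and then stationarity, we obtain
\[
\E\big|H_0-\E[H_0\mid\F^0]\big|=\E\big|H_n-\E[H_n\mid\F^0]\big|=\E\big|H_0-\E[H_0\mid\F^{-n}]\big| .
\]
The right-hand side tends to zero by martingale convergence. Hence $H_0$ is almost surely equal to an $\F^0$-measurable variable.

It follows that $\tilde V=e^{H_0}V_0$ is independent of $\tilde U_0$, and that
\[
|\ip{\tilde V}{\tilde U_0}|=e^{H_0+\psi_0-G_0}=1\quad\text{almost surely}.
\]
The vector $\tilde V$ is not confined to a proper subspace. By Fubini's theorem there is therefore a basis $w_1,\dots,w_d$ with $|\ip{w_b}{\tilde U_0}|=1$ almost surely for every $b$. In the coordinates $\ip{w_b}{\cdot}$, the vector $\tilde U_0$ has entries $\pm1$. Let $F$ consist of its atoms and their negatives. This set spans $\R^d$ because the model is reduced. Since $\tilde U_0$ is independent of $Y_1$, identity \eqref{eq:tilde} shows that $e^{-\lambda}Y_1F\subseteq F$ almost surely. This is iii.
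\end{proof}

\section{Examples}\label{sec:examples}

The stationary directions can be written down whenever the product frequently passes through a matrix of rank one. The criterion and the variance then involve only the law of $Y_1$.

\begin{example}\label{ex:rankone}
\emph{Rank one in any dimension}\\
Let $Y_j=p_jq_j^T$ with $\|p_j\|=1$, where $p_j$ and $q_j$ may be dependent. Suppose that $\E\log^+\|q_1\|<\infty$, that $\lambda=\E\log|\ip{q_2}{p_1}|>-\infty$, and that neither $p_1$ nor $q_1$ is confined to a proper subspace. Then \eqref{eq:H} holds and the model is reduced, with $U_n=\pm p_n$ and $V_n=\pm q_{n+1}/\|q_{n+1}\|$. Thus $\xi_n=\log|\ip{q_n}{p_{n-1}}|$, and the CLT holds if and only if this variable is square integrable. We have $-G_1=\xi_2-\log\|q_2\|$ with $q_2$ independent of $\xi_1$, so \eqref{eq:variance} becomes
\[
\sigma^2=\Var\xi_1+2\Cov(\xi_1,\xi_2).
\]
\end{example}

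\begin{example}
\emph{Hill's matrices}\\
Consider \eqref{eq:hill} with $x_1$ nonconstant, $\E\big|\log|x_1|\big|<\infty$ and $\E\phi_1>-\infty$. This is a case of Example \ref{ex:rankone}, with
\[
\xi_2=\phi_1+g(x_2)-g(x_1),\qquad g(x)=\tfrac12\log(1+x^{-2}).
\]
If $\xi_2\in L^2$, then $g(x_1)\in L^2$ by Lemma \ref{lem:fubini}. If $\phi_1\in L^2$, then $g(x_1)\in L^2$ by Fubini's theorem, on fixing $x_2$. So $\xi_2\in L^2$ if and only if $\phi_1\in L^2$. The second moment condition in Proposition \ref{prop:MP} is therefore \emph{necessary} here. The variance formulas agree because the two sequences differ by a square integrable coboundary.

Theorem \ref{thm:zero} also explains the exceptional laws. A non-nilpotent rank-one matrix in a finite semigroup has trace $\pm1$. Since $\operatorname{tr}Y_1=2$ and $\operatorname{tr}(Y_2Y_1)=(x_1+x_2)^2/(x_1x_2)$, zero variance forces $e^\lambda=2$ and $(x_1+x_2)^2=4|x_1x_2|$. Any two distinct values of $x_1$ then have the negative ratio $-3\pm2\sqrt2$, so there are only two values.
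\end{example}

\begin{example}
\emph{A projection and a rotation}\\
Let $Y_j$ be, with equal probability, the matrix $\mathrm{diag}(1,0)$ or the rotation by an angle $\theta\notin\pi\mathbb Z$. Put $c_k=\log|\cos k\theta|$. The logarithm of the norm of the product gains $c_k$ for each run of $k$ rotations between two projections. Hence, as in the series of Lima and Rahibe \cite{LR},
\[
\lambda=\sum_{k\ge0}2^{-k-2}c_k .
\]
Suppose that this is finite, so that \eqref{eq:H} holds and the model is reduced. The directions $U_0$ and $V_1$ make angles $\gamma\theta$ and $-\gamma'\theta$ with the first axis, where $\gamma,\gamma'$ are independent and equal to $k\geq0$ with probability $2^{-k-1}$. By Theorem \ref{thm:main}, the CLT holds if and only if $\sum_k2^{-k}c_k^2<\infty$. In that case \eqref{eq:variance} gives
\[
\sigma^2=\sum_{k\geq0}2^{-k-2}c_k^2+3\lambda^2-2\lambda\,\E[c_{\gamma+\gamma'}]=\sum_{k\ge0}2^{-k-2}\big(c_k-(k+1)\lambda\big)^2 .
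\]
For $\theta=2\pi/3$ we get $\lambda=-\frac3{14}\log2$ and $\sigma^2=\frac{135}{1372}(\log2)^2$.

The criterion can fail. Define $n_1=3$ and $n_{i+1}=3^{\lceil2^{n_i/2}\rceil}$, and take $\theta=\pi\zeta/2$ with $\zeta=\sum_i1/n_i$. The quantity $|\cos k\theta|$ is comparable to the distance from $k\zeta$ to the odd integers. For $n_i\le k<n_{i+1}$ this distance is at least $1/(2n_{i+1})$, because the partial sum $\sum_{l\le i+1}1/n_l$ has denominator exactly $n_{i+1}$. Hence $|c_k|=O(2^{k/2})$ and $\lambda$ is finite. For odd $i$, the number $n_i\zeta$ is within $2n_i/n_{i+1}$ of an odd integer, so $|c_{n_i}|\ge2^{n_i/2}$ for large odd $i$. Thus $\sum_k2^{-k}c_k^2=\infty$, and Theorem \ref{thm:main}.ii applies. So the CLT of \cite[Theorem 1.2]{DDGK}, which holds for almost every family, does not extend to every family with a finite Lyapunov exponent.
\end{example}

\end{document}
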